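# Basins of Stable Density Ridges: Almost-Everywhere Convergence and Robust Collapse of Subspace Constrained Mean Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qiao (2026) identified the stable ridge as the local target of the Subspace Constrained Mean Shift (SCMS) algorithm, and asked whether its basins of attraction fill the space up to a null set. We show that the answer depends on the ridge dimension $k$, and differs between the algorithm and its continuous flow. For filaments ($k=1$) in any ambient dimension, and almost every sufficiently large sample, Gaussian SCMS converges R-linearly to the stable ridge from almost every starting point. No eigengap or ridge-regularity assumption is needed. For $k=2$, almost every sequence converges to the stable ridge or to one of finitely many points. For every $k\ge3$ the partition fails on an open set of samples. An open set of starting points is drawn, at the exact rate $1/m$, to a $(k-3)$-dimensional set disjoint from the stable ridge, which is a single point when $k=3$. In codimension at least three, this collapse occurs for an open set of population densities, with probability tending to one as the bandwidth shrinks. For the flow, the partition fails on an open set of densities for every $k$.

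## 1 Introduction

Density ridges summarize a point cloud by curves, surfaces, or higher-dimensional sets along which the data concentrate [5]. The standard way to compute them is the SCMS algorithm of Ozertem and Erdogmus [10]. It is started from the data or from a grid, often far from any ridge, and its endpoints are reported as the ridge estimate. This paper asks whether those endpoints are ridge points.

### 1.1 The Stable Ridge and the Partition Problem

Fix $1\le k<d$. For a smooth function $p$ on $\mathbb R^d$, let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\nabla^2p$. Let $\Pi$ project onto the span of orthonormal eigenvectors for $\lambda_{k+1},\dots,\lambda_d$, and put $\xi=\Pi\nabla p$. We call $x$ a *tie* if $\lambda_k(x)=\lambda_{k+1}(x)$. At a tie, any choice of these eigenvectors is allowed. The SCMS sequence and the SCMS flow are
$$x_{m+1}=x_m+\alpha\,\xi(x_m),\qquad \dot x=\xi(x).\tag{1}$$
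In the original algorithm, $p=\log\widehat f$ for a Gaussian kernel density estimator (KDE) $\widehat f$ with bandwidth $h$, and $\alpha=h^2$.

Ghassabeh, Linder and Takahara [6] proved that the density increases along the sequence and that the steps tend to zero. Zhang and Chen [15] studied local linear convergence. Qiao and Polonik [12] found that SCMS can miss parts of the classical ridge. Qiao [11] then introduced the *stable ridge*
$$\mathcal R_{\rm stable}(p)=\{x:\ \xi(x)=0,\ \text{the Jacobian }J_\xi(x)\text{ exists},\ \operatorname{Re}\mu_{k+1}(x)<0\},$$
where the $\mu_j$ are the eigenvalues of $J_\xi$ in order of decreasing real part. Under an eigengap and a uniform contraction condition, it is proved in [11] that sequences started near this set converge to it linearly.

For a Morse density, the basins of the modes cover almost all of the space. The closing question of [11], posed for the flow, is whether the basins of the stable ridge do the same. We call this the *partition problem*, and study it for both systems in (1).

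### 1.2 From Almost-Everywhere Convergence to Collapse

Our results are as follows.

| Ridge dimension | SCMS algorithm | SCMS flow |
|---|---|---|
| $k=1$ | Holds almost surely, with a linear rate (Theorem 1) | Fails on an open set (Proposition 1) |
| $k=2$ | Holds almost surely, apart from the basins of finitely many points (Theorem 1) | Fails on an open set (Proposition 1) |
| $k\ge3$ | Fails on an open set (Theorems 2 and 3) | Fails on an open set (Proposition 1, Theorem 3) |

Two steps in the positive result follow known ideas. Deducing convergence from the generic intersection of a zero set with level sets is the method of Dinh, Kurdyka and Orro [2] for horizontal gradients. Avoidance of unstable fixed points is as in Lee et al. [8]. These leave out the ends of the stable ridge, where the linearization is neutral or undefined. We treat the ends by two volume arguments.

The closest precedent for the negative results is due to Levitt and Ortner [9]. They showed that eigenvalue crossings can robustly attract an idealized saddle-search dynamics in finite time. Proposition 1 is an SCMS counterpart, built on the classical "monstar" umbilic [1].

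Theorems 2 and 3 use a different mechanism. The sequence never meets a tie, the density increases at every step, and the usual stopping criterion is eventually met. The sequence follows a periodic pattern whose size slowly shrinks to zero.

**Paper Organization.** Section 2 fixes assumptions and notation. Section 3 treats filaments and surfaces, Section 4 the flow, and Section 5 the collapse for $k\ge3$. Section 6 states what remains open. Appendix A constructs two families of periodic orbits, and Appendix B contains the other proofs.

## 2 Assumptions and Notation

**Assumption (A).** The function is $p=\log\widehat f$, where $\widehat f(x)=n^{-1}\sum_{i=1}^n\phi_h(x-X_i)$ and $\phi_h$ is the $\mathcal N(0,h^2I)$ density. The numbers $h>0$ and $\alpha\in(0,2h^2)$ are fixed independently of the sample.

Write $g=\nabla p$, $H=\nabla^2p$, $T=\nabla^3p$ and $G=\mathrm{id}+\alpha\xi$. Let $\mathcal Z$ be the set where $\Pi g=0$ for some allowed choice of $\Pi$.

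Suppose $z\in\mathcal Z$ is not a tie. Differentiating $\xi=\Pi\xi$ shows that the range of $J_\xi(z)$ lies in that of $\Pi(z)$. Hence the spectrum of $J_\xi(z)$ consists of $k$ zeros and the spectrum of its restriction $N$ to the range of $\Pi(z)$. In an eigenbasis of $H$, first-order perturbation of $\Pi$ gives
$$N_{ij}=\lambda_i\delta_{ij}+\sum_{l\le k}\frac{g_lT_{ijl}}{\lambda_i-\lambda_l},\qquad i,j>k.\tag{2}$$
Thus $z$ is on the stable ridge exactly when all eigenvalues of $N$ have negative real part. The eigenvalues of $I+\alpha N$ are the *multipliers* of $z$.

We also use $W=\frac12\|\nabla p\|^2$. Since $\Pi$ commutes with $H$,
$$\langle\nabla p,\xi\rangle=\|\xi\|^2,\qquad\langle\nabla W,\xi\rangle=\langle H\xi,\xi\rangle.\tag{3}$$
So both $p$ and $W$ change only at second order in the step.

**Lemma 1.** *Under (A), every SCMS sequence is bounded and satisfies $\sum_m\|\xi(x_m)\|^2<\infty$. Its accumulation points form a connected subset of $\mathcal Z$ on which $p$ and $W$ are constant.*

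## 3 Almost-Everywhere Convergence for Filaments and Surfaces

We first classify the undesirable limits. Let $z\in\mathcal Z$ be a point that is not a tie. It is *unstable* if some multiplier has modulus greater than one, and *neutral* if some multiplier equals $\pm1$. A neutral point is *regular* if that multiplier is algebraically simple and no other multiplier has modulus $0$ or $1$.

Now let $z\in\mathcal Z$ be a tie at which $\lambda_k$ has multiplicity exactly two, with eigenspace $E$. Suppose the projection $g_E$ of $g$ onto $E$ is nonzero, and complete $e=g_E/\|g_E\|$ to an orthonormal basis $e,e'$ of $E$. Let $\Pi_-$ be the spectral projection for $\lambda_{k+2},\dots,\lambda_d$, and let $J_-$ be the Jacobian of $\Pi_-g$. The tie is *regular* if these conditions hold and
$$\Delta:=\det\begin{pmatrix}I+\alpha J_-&e'\\T(e,e',\cdot)&0\end{pmatrix}\ne0.$$

Put $n_0=2d+2\binom{d+3}{3}$.

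**Lemma 2.** *Assume (A), $k\le2$ and $n\ge n_0$. For Lebesgue-almost every sample, the following hold.*

*(a) Outside a null set, which contains the ties, $G$ is a local diffeomorphism.*

*(b) $J_\xi$ has rank $d-k$ at every point of $\mathcal Z$ that is not a tie.*

*(c) The neutral points lie in finitely many submanifolds of dimension at most $k-1$.*

*(d) The set $\mathcal X$ of irregular ties in $\mathcal Z$ and irregular neutral points is finite. It is empty if $k=1$.*

*(e) Each level set of $(p,W)$ meets $\mathcal Z$ in a countable set.*

**Lemma 3.** *For a sample as in Lemma 2, the starting points whose sequences converge to an unstable point, a regular tie, or a regular neutral point form a null set.*

**Theorem 1.** *Assume (A) and $n\ge n_0$. For Lebesgue-almost every sample, and hence almost surely for an i.i.d. sample from any density, the following hold.*

*(a) If $k=1$, then for almost every $x_0\in\mathbb R^d$ the SCMS sequence converges R-linearly to a point of $\mathcal R_{\rm stable}(p)$.*

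*(b) If $k=2$, there is a finite set $\mathcal X$ such that for almost every $x_0\in\mathbb R^d$ the sequence converges to a point of $\mathcal R_{\rm stable}(p)\cup\mathcal X$.*

**Remark 1.** Some samples must be excluded. Take equally many copies of the four points $(\pm1,\pm1)$, with $h>1$ and $\alpha=h^2$. Away from ties, SCMS replaces the coordinate $u$ of larger modulus by $\tanh(u/h^2)$. Almost every sequence therefore converges to the origin, a tie where $\xi$ is not differentiable.

## 4 Failure of the Partition for the Continuous Flow

Theorem 1 has no analogue for the flow, even in the plane.

**Proposition 1.** *For every $1\le k<d$ there are a closed ball $\mathcal D$, an open ball $U\subset\mathcal D$, and a nonempty open set of functions $p\in C^3(\mathcal D)$ with the following property. Every trajectory of the flow starting in $U$ reaches a tie in finite time, with speed bounded away from zero. In particular, its endpoint is not on the stable ridge.*

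Adding a constant to $p$ does not change $\xi$. Hence the example can be extended either to a density or to a log-density on $\mathbb R^d$.

## 5 Robust Collapse in Ridge Dimension at Least Three

Throughout this section, $3\le k<d$.

**Definition 1.** SCMS *collapses* a set $U$ if there is a $(k-3)$-dimensional submanifold $S$ such that:

1. $S$ consists of ties at which $\xi$ is not differentiable, however ties are broken. In particular, $S\cap\mathcal R_{\rm stable}(p)=\emptyset$.
2. Every sequence starting in $U$ avoids all ties and converges to a point $x_\infty\in S$, with
$$\|x_m-x_\infty\|\asymp\|\xi(x_m)\|\asymp(1+\alpha m)^{-1}.$$

For the flow, replace $\alpha m$ by the time $t$.

### 5.1 The Model System

We work near ties at which $g$ is orthogonal to the whole double eigenspace and to all lower eigenspaces. This imposes $d-k+3$ conditions, which explains the threshold $k=3$.

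Put $q=d-k+1$ and write $\mathbb R^q=\mathbb C\times\mathbb R^{q-2}$. For $\nu\in\mathbb C\setminus\{0\}$, let
$$P(\nu)(u,w)=\Big(\tfrac12\big(u+\tfrac{\nu}{|\nu|}\bar u\big),\ w\Big).$$
This is the orthogonal projection onto $\mathbb R\sqrt\nu\times\mathbb R^{q-2}$.

Fix $\Lambda=\operatorname{diag}(0,0,\Lambda_3,\dots,\Lambda_q)$, where $\Lambda_3,\dots,\Lambda_q$ are distinct and negative. Let $A$ be an invertible $q\times q$ matrix whose upper left $2\times2$ block is symmetric. Let $L:\mathbb R^q\to\mathbb C$ be real-linear and onto. For a parameter $\psi\in\mathbb C$, set
$$\omega(Z)=P(\psi+LZ)Z.$$
The *model system* is
$$Z\mapsto Z+\alpha A\omega(Z)\quad(\alpha>0),\qquad\qquad\dot Z=A\omega(Z)\quad(\alpha=0).\tag{4}$$

**Definition 2.** Let $\psi_1,\psi_2\in\mathbb C$ be linearly independent over $\mathbb R$. A *steering family* is a continuous family of hyperbolic attracting periodic orbits $\mathcal O_\psi$ of (4), indexed by the segment $[\psi_1,\psi_2]$, such that:

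1. $\psi+LZ\neq0$ and $\omega(Z)\ne0$ on $\mathcal O_\psi$. If $\alpha>0$, then also $\mathcal O_\psi\subset\mathbb C\times\{0\}$.
2. With $\langle\cdot\rangle$ denoting the time average on $\mathcal O_\psi$, the *slope*
$$\varsigma(\psi)=\frac{\langle\omega^\top\Lambda\omega+\frac\alpha2(\omega_1^2-\omega_2^2)\rangle}{\langle\|\omega\|^2\rangle}$$
satisfies $\varsigma(\psi_1)\ne\varsigma(\psi_2)$.

In the true system, $\psi$ will be a linear function of the slow variables $(p,W)$, and $\varsigma$ the direction of their mean drift. Condition 2 lets us direct this drift toward the tie from both sides.

**Lemma 4.** *For every $\Lambda$ as above, there are $A$ and $L$ admitting a steering family in each of these cases: (a) $\alpha>0$ and $q\ge2$; (b) $\alpha=0$ and $q\ge4$.*

**Proposition 2.** *Given a steering family, there is a triple $(g_0,H_0,T_0)$, with the eigenvalues of $H_0$ in $\{3,2,1,0,\Lambda_3,\dots,\Lambda_q\}$, that has the following property. Let $p_0$ be any smooth function with these first three derivatives at the origin. Then there are a closed ball $\mathcal D$, an open ball $U$, and a $C^4(\mathcal D)$-neighborhood $\mathcal U$ of $p_0$ such that SCMS collapses $U$ for every $p\in\mathcal U$.*

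*If the family has $\alpha>0$, this holds for that step size. If it has $\alpha=0$, this holds for the flow and for all step sizes in some interval $(0,\alpha_0]$.*

### 5.2 Collapse for Kernel Density Estimators

**Lemma 5.** *If $H_0+h^{-2}I$ is positive definite, there is a finitely supported probability measure $\varpi$ such that $\log(\varpi*\phi_h)$ has first three derivatives $(g_0,H_0,T_0)$ at the origin.*

**Theorem 2.** *Let $3\le k<d$ and assume (A). There is an open ball $U$ such that, for every sufficiently large $n$, SCMS collapses $U$ for a nonempty open set of samples in $(\mathbb R^d)^n$.*

The phenomenon also survives in the asymptotic regime of [11].

**Theorem 3.** *Let $k\ge3$ and $d\ge k+3$. There are a smooth positive density $f_0$, a closed ball $\mathcal D$, an open ball $U$, an open $C^4(\mathcal D)$-neighborhood $\mathcal U$ of $\log f_0$, and $\alpha_0>0$, such that the following hold.*

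*(a) For every $p\in\mathcal U$, the flow collapses $U$, and so does SCMS with any step size $\alpha\in(0,\alpha_0]$.*

*(b) Let the sample be i.i.d. from a density $f$ with $\log f\in\mathcal U$ and with bounded continuous derivatives up to order four. Let $h\to0$ and $nh^{d+8}/\log n\to\infty$. With probability tending to one, the original SCMS algorithm collapses $U$, and so does SCMS for $\log\widehat f$ with any step size $\alpha\le\alpha_0$.*

**Remark 2.** For $k=3$, the whole ball $U$ is sent to one point. Collapsing sequences have infinite length. For a fixed step size, they need $\Theta(1/\varepsilon)$ iterations to reach $\|\xi\|<\varepsilon$, compared with $O(\log(1/\varepsilon))$ in Theorem 1(a). This does not contradict the local theorems of [11], which assume an eigengap.

## 6 Discussion

For filaments, the stable ridge is the global target of the original algorithm, with no assumption on the sampling density. For $k\ge3$, no genericity assumption can give the same conclusion, because the counterexamples form an open set.

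The case $k=2$ is not completely settled: we have not proved that the finite set $\mathcal X$ has a null basin. We also do not know whether the partition can fail robustly for large $k$ when there are no ties. Finally, the negative results do not assert that $U$ is large, or that $S$ lies at positive distance from the stable ridge.

## Appendix A. Two Steering Families

This appendix proves Lemma 4. It suffices to treat $q=2$ in (a) and $q=4$ in (b). For larger $q$, let $L$ ignore the extra coordinates, and extend $A$ by the block $-\alpha^{-1}I$ in (a) or $-I$ in (b). The extra coordinates then decay independently.

### A.1 Example 1: An Attracting Triangle

Let
$$A_0=\begin{pmatrix}-1&-4\\-4&1\end{pmatrix},\qquad L_0s=-5s_1+(4+2\mathrm i)s_2,\qquad A=\alpha^{-1}A_0,\qquad L=L_0A_0^{-1}.$$
Write $Z=(1,5)+A_0s$ and $\nu_0=\psi+L(1,5)$. The model becomes
$$s\mapsto s+P(\nu)Z,\qquad \nu=\nu_0+L_0s.$$
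For $\nu_0=1$ it has the following orbit of period three.

| $s$ | $Z$ | $\nu$ | $\omega$ |
|---|---|---|---|
| $(0,0)$ | $(1,5)$ | $1$ | $(1,0)$ |
| $(1,0)$ | $(0,1)$ | $-4$ | $(0,1)$ |
| $(1,1)$ | $(-4,2)$ | $2\mathrm i$ | $(-1,-1)$ |

We have $d\omega=P(\nu)\,dZ+\frac{\mathrm i}{2}\frac{\nu}{|\nu|}\bar Z\,\operatorname{Im}(d\nu/\nu)$. The derivatives of the map at the three points are therefore
$$D_0=\begin{pmatrix}0&1\\0&2\end{pmatrix},\qquad D_1=\begin{pmatrix}1&1/4\\-4&2\end{pmatrix},\qquad D_2=\begin{pmatrix}7/2&-11/2\\0&-5/2\end{pmatrix}.$$
The product $D_2D_1D_0=\begin{pmatrix}0&21/4\\0&0\end{pmatrix}$ is nilpotent. So the orbit is hyperbolic and attracting, and it continues smoothly for real $\nu_0$ near $1$.

The derivative of the map in $\nu_0$ is zero at the first two points and $(-1,-\frac12)$ at the third. Solving the linearized periodicity equations, the three points move with velocities
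$$(-\tfrac{29}8,-\tfrac12),\qquad(-\tfrac12,-1),\qquad(-\tfrac34,0).$$
The sum of $\omega_1^2-\omega_2^2$ over the orbit vanishes at $\nu_0=1$, and its derivative there is $\frac{25}4-2+\frac{19}4=9$. Hence the slope changes sign at $\nu_0=1$.

Since $A_0^{-1}=A_0/17$, we have $\operatorname{Im}\psi=-2/17$ for real $\nu_0$. Two values of $\nu_0$ just on either side of $1$ thus give linearly independent endpoints $\psi_1,\psi_2$. This proves (a).

### A.2 Example 2: An Attracting Limit Cycle

Write $Z=(u,w)\in\mathbb C^2$ and $\omega(Z)=(v,w)$. For small $\kappa,\delta>0$, set $L(u,w)=w$ and
$$A(v,w)=\big(2\operatorname{Re}(\mathrm iw)-\delta v,\ \ \mathrm iw-\delta(\mathrm iv+\kappa w)\big).$$
The upper left block is $-\delta I$. A vector in the kernel satisfies $w=\delta v+O(\delta^2|v|)$, and then $v+2\operatorname{Im}v=O(\delta|v|)$. So $A$ is invertible for small $\delta$.

Take $\psi=4\kappa(\theta+\mathrm i)$ with $\theta\in[-1,1]$. Put $w=re^{\mathrm i\varphi}$ and $u=a+w+\bar w$, and work near $(a,r)=(-1,1)$. The model flow becomes
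$$\dot a=\delta(-v-2\operatorname{Im}v+2\kappa\operatorname{Re}w),\qquad\dot r=\delta\big(\operatorname{Im}(e^{-\mathrm i\varphi}v)-\kappa r\big),\qquad\dot\varphi=1+O(\delta).$$
Let $\widehat v_j$ be the Fourier coefficients of $v$ in $\varphi$, with $a$ and $r$ fixed. The return map to $\varphi=0$ is $\mathrm{id}+2\pi\delta\,\overline F+O(\delta^2)$ in $C^1$, where
$$\overline F(a,r)=\big(-\widehat v_0-2\operatorname{Im}\widehat v_0,\ \operatorname{Im}\widehat v_1-\kappa r\big).$$

From
$$\frac{w+\psi}{|w+\psi|}=e^{\mathrm i\varphi}+\frac{\psi-\bar\psi e^{2\mathrm i\varphi}}{2r}+O(\kappa^2)$$
we obtain, up to errors $O(\kappa^2)$ in $C^1$,
$$2\widehat v_0=a+r+\frac{\psi\bar a}{2r},\qquad2\widehat v_1=r+\bar a+\frac{\psi-\bar\psi}2,\qquad2\widehat v_{-1}=r+\frac\psi2.$$
Solving $\widehat v_0=0$ gives $a=-r+\psi/2+O(\kappa^2)$ and $\widehat v_1=\psi/4+O(\kappa^2)$. The last component of $\overline F$ then equals $\kappa(1-r)+O(\kappa^2)$. So $\overline F$ has a zero with $r=1+O(\kappa)$, depending continuously on $\theta$.

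At $\kappa=0$, the eigenvalues of $D\overline F$ are $-\frac12,-\frac12,0$. Eliminating $a$ as above shows that $\det D\overline F=-\kappa/4+O(\kappa^2)$ at the zero. Hence the third eigenvalue is negative for small $\kappa>0$.

Fix such a $\kappa$ and take $\delta$ small. The implicit function theorem gives a continuous family of hyperbolic attracting fixed points of the return map. On the corresponding orbits, $w\neq0$ and $\psi+w\ne0$.

Since $v$ is an orthogonal projection of $u$, we have $|v|^2=\operatorname{Re}(v\bar u)$. At the zero of $\overline F$, its average is therefore
$$r\operatorname{Re}(\widehat v_1+\widehat v_{-1})=r^2\big(\tfrac12+2\kappa\theta+O(\kappa^2)\big).$$
It follows that
$$\varsigma=\frac{(\Lambda_3+\Lambda_4)/2}{3/2+2\kappa\theta+O(\kappa^2)}+O_\kappa(\delta).$$
For $\kappa$ small and then $\delta$ small, the values at $\theta=\pm1$ differ. The endpoints $4\kappa(\pm1+\mathrm i)$ are linearly independent. This proves (b). ∎

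## Appendix B. Proofs

### B.1 Proofs for Sections 2 and 3

**Proof of Lemma 1.** The matrix $H+h^{-2}I$ is $h^{-4}$ times a weighted covariance of the sample, so it is positive semidefinite. By (3),
$$p(x_{m+1})-p(x_m)\ge\alpha\big(1-\tfrac{\alpha}{2h^2}\big)\|\xi(x_m)\|^2.$$
The function $p$ is bounded above and tends to $-\infty$ at infinity. This gives boundedness, square summability, and convergence of $p(x_m)$.

By (3) and Taylor's formula, $W(x_{m+1})-W(x_m)=O(\|\xi(x_m)\|^2)$, so $W(x_m)$ also converges. A bounded sequence whose steps tend to zero has a connected accumulation set. That set lies in $\mathcal Z$, because limits of allowed projections are allowed. ∎

**Proof of Lemma 2.** *Step 1: transversality.* Let $\mathcal J$ be the space of 3-jets $(p,g,H,T)$, which has dimension $\binom{d+3}3$. All sets below are definable in the real exponential field, which is o-minimal [14]. We use the following standard facts [3]. Dimensions of fibers and base add. Projection and closure do not raise dimension. Zero-dimensional definable sets are finite.

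For $x\ne x'$, consider the map sending the sample to the pair of jets of $p$ at $x$ and $x'$. Suppose it is not a submersion at some sample. The same is then true for the jets of $\widehat f$. So there is a nonzero linear combination $\ell$ of derivative evaluations of order at most three, at $x$ and $x'$, such that every $X_i$ is a critical point of
$$X\mapsto\ell\big(\phi_h(\cdot-X)\big).$$
This function is analytic and vanishes at infinity. It is not identically zero, because its Fourier transform is not. Its critical set thus has dimension at most $d-1$.

Letting $x$, $x'$ and the line spanned by $\ell$ vary, such samples form a set of dimension at most
$$2d+2\tbinom{d+3}3-1+n(d-1)<nd.$$
Remove its closure, and apply the parametric transversality theorem [7, Ch. 3]. For almost every sample, the jet maps at one point and at two distinct points are then transverse to any prescribed finite family of submanifolds.

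In particular, a given semialgebraic subset of $\mathcal J$ of codimension $c$ is met on a set of dimension at most $d-c$. For a subset of $\mathcal J^2$, the bound is $2d-c$. Negative dimension means the set is empty.

*Step 2: parts (a) and (b).* Jets with a tie have codimension two, so their complement is connected. There $\det(I+\alpha J_\xi)$ is analytic and semialgebraic. It is nonzero when $g=0$ and $H$ is small, so its zero set has positive codimension. This proves (a). Away from ties, the equation $\Pi g=0$ defines a submanifold of $\mathcal J$ of codimension $d-k$. Transversality to it is (b).

*Step 3: neutral points.* Neutral jets with $g=0$ have codimension $d+1$ and do not occur.

If $g\ne0$, fix the 2-jet and choose $l\le k$ with $g_l\ne0$. By (2), the entries $T_{iil}$, $i>k$, vary the diagonal of $N$ freely and leave the other entries fixed. The map from this diagonal to the characteristic polynomial has finite fibers; compare [4]. Indeed, the spectral radius tends to infinity with the diagonal, so the complex fibers are compact algebraic sets.

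Among monic real polynomials, those with a root $\pm1$ have codimension one. Those with a further root of modulus $0$ or $1$, counted with multiplicity, have codimension at least two. So neutral jets have codimension at least $d-k+1$, and irregular ones at least $d-k+2$. This proves (c) and the part of (d) concerning neutral points.

*Step 4: ties.* Suppose the tied eigenvalue occupies positions $i+1,\dots,i+r$, where $i\le k-1$. At a point of $\mathcal Z$, the gradient is orthogonal to the last $d-i-r$ eigenvectors. The codimension is therefore at least
$$\tfrac{r(r+1)}2-1+d-i-r\ \ge\ d-k+\tfrac{r(r-1)}2.$$
Since $k\le2$, only $r=2$ occurs, with codimension at least $d-k+1$. Requiring also $g_E=0$ raises the codimension to $d-k+3>d$, so $g_E\neq0$.

For a fixed 2-jet, $\Delta$ is a polynomial in $T$. We check that it is nonzero. Take $T(e,e',\cdot)=\langle e',\cdot\rangle$. The range of $J_-$ lies in that of $\Pi_-$, which is orthogonal to $e'$. Hence $\Delta\ne0$ exactly when $I+\alpha J_-$ is invertible on the range of $\Pi_-$. By (2) with $k+1$ in place of $k$, this holds when the entries $T(e_j,e_j,e)$ are large for the last $d-k-1$ eigenvectors $e_j$.

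Irregular ties thus have codimension at least $d-k+2$, which completes (d).

*Step 5: part (e).* Let $\mathcal Z_1\subset\mathcal Z$ consist of the ties, the points with $\det N=0$, and the points where $g$ and $Hg$ are linearly dependent. If $k=1$, then $\mathcal Z_1=\mathcal Z$. If $k=2$, the last condition reads $g_1g_2(\lambda_1-\lambda_2)=0$ away from ties. In both cases the corresponding jets have codimension at least $d-1$.

These conditions do not involve the value of $p$. By Step 1, the pairs of distinct points of $\mathcal Z_1$ with equal values of $p$ form a set of dimension at most one. An infinite level set of $p$ in $\mathcal Z_1$ would give a two-dimensional set of pairs. So all these level sets are finite.

At a point of $\mathcal Z\setminus\mathcal Z_1$, the common kernel of $dp$ and $dW$ is the range of $\Pi$, and $J_\xi$ is injective on it. Hence $(p,W,\xi)$ is locally injective, and the point is isolated in its level set within $\mathcal Z$. This proves (e). ∎

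**Proof of Lemma 3.** By Lemma 2(a), preimages of null sets under $G$ are null, and almost every sequence avoids ties. By a countable covering, it suffices to prove a local statement for each point $z$ of one of the three types. Namely, sequences converging to a nearby point of the same type must eventually enter a fixed null set.

*Unstable points.* Split $\mathbb R^d=E^u\oplus E^{cs}$ according to whether the eigenvalues of $DG(z)$ have modulus greater than one. Choose norms in which $DG(z)$ expands $E^u$ by at least $\sigma$ and $E^{cs}$ by at most $\sigma'$, where $1<\sigma'<\sigma$.

Consider the difference $v$ of two orbits in a small closed ball about $z$. The inequality $\|v^u\|\ge\|v^{cs}\|$ is preserved, and it forces $v^u$ to grow geometrically. So the closed set of points that never leave the ball meets each translate of $E^u$ at most once. It is null by Fubini's theorem.

*Regular ties.* Extend $E$, $e=g_E/\|g_E\|$ and $e'$ smoothly near $z$. Put
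$$a=\tfrac12\big(\langle e,He\rangle-\langle e',He'\rangle\big),\qquad b=\langle e,He'\rangle.$$
The vector $v_\theta=-\sin\theta\,e+\cos\theta\,e'$ is an eigenvector of $H(x)$ exactly when $(x,\theta)$ belongs to
$$M=\{b\cos2\theta-a\sin2\theta=0\}.$$
At $z$ we have $a=b=0$ and $db=T(e,e',\cdot)$, which is nonzero because $\Delta\neq0$. So $M$ is a $d$-dimensional manifold near $(z,0)$, with tangent space $\ker db\times\mathbb R$ there.

Define on $M$
$$\beta(x,\theta)=x,\qquad\widetilde G(x,\theta)=x+\alpha\big(\Pi_-g-\|g_E\|\sin\theta\;v_\theta\big).$$
Both maps send $(z,0)$ to $z$. At this point $D\beta$ is singular, while $D\widetilde G$ is invertible because $\Delta\ne0$. Hence the backward map $\mathcal B=\widetilde G^{-1}\circ\beta$ has Jacobian at most $\frac12$ in absolute value on a compact neighborhood $K_0$ of $(z,0)$.

The sets $K_{j+1}=K_0\cap\mathcal B(K_j)$ therefore have volumes tending to zero. So $\beta(\bigcap_jK_j)$ is null.

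Take a sequence converging to a point near $z$. Let $v_{\theta_m}$, with $|\theta_m|\le\pi/2$, be the eigenvector in $E$ used at step $m$. Since $\xi(x_m)\to0$ and $g_E\ne0$, we have $\theta_m\to0$. Eventually $(x_m,\theta_m)\in K_0$ and $(x_m,\theta_m)=\mathcal B(x_{m+1},\theta_{m+1})$. From then on, $x_m\in\beta(\bigcap_jK_j)$.

*Regular neutral points.* By the first case, we may assume that the other multipliers have modulus in $(0,1)$. We use the reduction theorem [13, Ch. 5]:

> Suppose a smooth local diffeomorphism has a fixed point whose eigenvalues lie in the closed unit disc, with $c$ of them on the circle. For every finite $r$ there are local $C^r$ coordinates $(u,u')$, with $u\in\mathbb R^c$, in which the first component of the map depends only on $u$. The $u'$-directions at the fixed point form the stable subspace.

Here $c=k+1$. We obtain a $C^5$ submersion $\pi$ to $\mathbb R^{k+1}$ and a local diffeomorphism $F$ with $\pi\circ G=F\circ\pi$.

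By Lemma 2(b), $\mathcal Z$ is a $k$-manifold near $z$. It is tangent to $\ker J_\xi(z)$, which lies in the center subspace. So $\pi(\mathcal Z)$ is locally a hypersurface $\{\eta=0\}$ of fixed points of $F$, with $d\eta\ne0$. Moreover $DF-I$ has rank one at $\pi(z)$. On a small ball,
$$F=\mathrm{id}+\eta Y,\qquad Y\ne0,\qquad\eta\circ F=\varrho\,\eta.$$
On $\{\eta=0\}$ we have $\varrho=1+d\eta(Y)=\det DF$, and $\varrho(\pi z)=\pm1$. Thus $\log(\det DF/\varrho)=\eta\gamma$ for a $C^1$ function $\gamma$.

Let $K^*$ be the Borel set of points $u_0$ with $\eta(u_0)\ne0$ whose orbit $u_m=F^m(u_0)$ has three properties. It stays in the ball. It converges to the image under $\pi$ of a neutral point. Finally, $\eta_m=\eta(u_m)$ is square summable. By Lemma 1, the tail of each sequence under consideration projects into $K^*\cup\{\eta=0\}$. Since $\pi$ is a submersion, it suffices to show that $K^*$ is null.

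For $u_0\in K^*$,
$$\det DF^m(u_0)=\frac{\eta_m}{\eta_0}\exp\sum_{j<m}\eta_j\gamma(u_j).\tag{5}$$
The sum is bounded in $m$, for the following reasons.

- If $\varrho(\pi z)=1$, the $\eta_j$ have constant sign and $Y$ is nearly constant. Since the orbit is bounded, $\sum|\eta_j|<\infty$.
- If $\varrho(\pi z)=-1$, put $\chi=\eta\gamma/(\varrho-1)$. Then $\chi\circ F-\chi=\eta\gamma+O(\eta^2)$, so the sum telescopes up to a summable error.

Suppose $K^*$ has positive measure. By (5), Lemma 2(c) and Egorov's theorem, there are $c_0>0$ and a compact set $K\subset K^*$ of positive measure on which:

- $|\eta|\ge c_0$, and $\eta_m\to0$ uniformly;
- $|\det DF^m|\ge c_0|\eta_m|$ for all $m$;
- all limits lie in one Lipschitz image $\Gamma$ of a $(k-1)$-dimensional cube.

By the first property and the injectivity of $F$, each point lies in at most $J$ of the sets $F^m(K)$, for some finite $J$. Let $\Gamma_t$ be the closed $t$-neighborhood of $\Gamma$. Then
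$$J\operatorname{vol}(\Gamma_t)\ge\sum_m\operatorname{vol}\big(F^m(K)\cap\Gamma_t\big)\ge c_0\int_K\sum_m|\eta_m|\,\mathbf 1\{u_m\in\Gamma_t\}\,du_0.$$

For small $t$, each orbit from $K$ has a last index with $\|u_m-u_\infty\|>t$. Afterwards it stays in $\Gamma_t$. Since $F$ is bi-Lipschitz and fixes $u_\infty$, the next point is still at distance at least $t/C$ from $u_\infty$. The steps have length comparable to $|\eta_m|$, so the integrand is at least a positive constant times $t$.

But $\Gamma$ has codimension two, so $\operatorname{vol}(\Gamma_t)=O(t^2)$. This is a contradiction. ∎

**Proof of Theorem 1.** By Lemmas 1 and 2(e), the accumulation set of any sequence is connected and countable. So the sequence converges to some $z\in\mathcal Z$.

By Lemma 3, for almost every $x_0$ one of two things happens. Either $z\in\mathcal X$, or $z$ is not a tie and all its multipliers lie in the closed unit disc with $\pm1$ removed. In the second case every eigenvalue of $N$ has negative real part, so $z\in\mathcal R_{\rm stable}(p)$.

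If $k=1$, then $\mathcal X=\emptyset$. By (2), the matrix with entries $(\lambda_1-\lambda_i)N_{ij}$ is symmetric, so $N$ is similar to a symmetric matrix. The multipliers are thus real and lie in $(-1,1)$. Finally,
$$\xi(x_{m+1})=\big(I+\alpha J_\xi(z)\big)\Pi(z)\,\xi(x_m)+o(\|\xi(x_m)\|),$$
and this matrix has spectral radius below one. The steps therefore decay geometrically. ∎

### B.2 Proof for Section 4

**Proof of Proposition 1.** Let
$$p_0(x)=x_1+\tfrac12x_1^3+x_1x_2^2+\tfrac12\sum_{j\ge3}b_jx_j^2,$$
with $k-1$ of the $b_j$ positive and the others negative.

For $p$ near $p_0$ and $x$ near $0$, consider the spectral plane of the two eigenvalues near zero. Project the first two coordinate vectors onto it and orthonormalize them, obtaining $e_1(x),e_2(x)$. With $H_{ij}=\langle e_i,He_j\rangle$, put
$$\nu=\tfrac12(H_{22}-H_{11})-\mathrm iH_{12}.\tag{6}$$
The ties are the zeros of $\nu$. Elsewhere, the lower eigenvector in this plane has direction $\sqrt\nu$.

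For $p_0$ we have $\nu=-x_1/2-2\mathrm ix_2$. Write $\nu=|\nu|e^{\mathrm i\vartheta}$. Up to errors that are uniformly small on a small ball $\mathcal D$ and a small $C^3$-neighborhood of $p_0$,
$$\xi=\tfrac12(1+\cos\vartheta,\ \sin\vartheta,\ 0,\dots,0),$$
$$\operatorname{Re}\dot\nu=-\tfrac14(1+\cos\vartheta),\qquad|\nu|\dot\vartheta=\tfrac14\sin\vartheta\,(1-3\cos\vartheta).$$
Hence trajectories cannot leave the wedge $|\vartheta|<\pi/3$ through its sides. Inside it, $\operatorname{Re}\dot\nu\le-\frac14$ and $\frac12\le\|\xi\|\le2$.

Let $U$ be a small ball inside the wedge and close to the origin, and shrink the neighborhood of $p_0$ so that $U$ stays inside the wedge. Every trajectory from $U$ reaches $\nu=0$ in finite time, before it can leave $\mathcal D$. Since $\|\xi\|\ge\frac12$ along the way, $\xi$ cannot be both continuous and zero at the endpoint. ∎

### B.3 Proofs for Section 5

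**Proof of Proposition 2.** Relabel so that $\varsigma(\psi_1)<\varsigma(\psi_2)$, and choose
$$\varsigma(\psi_1)<c_1<c_2<\varsigma(\psi_2).\tag{7}$$
Let $B:\mathbb R^2\to\mathbb C$ be the linear isomorphism with $-B(1,c_j)=\psi_j$. Put $\psi(c)=-B(1,c)$.

*Step 1: choice of the derivatives.* Take an orthonormal basis of $\mathbb R^d$ made of $k-3$ vectors with coordinates $x''$, two vectors $v_1,v_2$, and $e_1,\dots,e_q$. Let $H_0$ have eigenvalue $3$ on the first group, $l$ on $v_l$, and $\Lambda_i$ on $e_i$, where $\Lambda_1=\Lambda_2=0$. Let $g_0=v_1+v_2$. Then $\lambda_k=\lambda_{k+1}=0$ at the origin.

Extend $e_1,e_2$ as in the proof of Proposition 1, and extend $e_3,\dots,e_q$ as unit eigenvectors. These vectors are smooth functions of $H$. Define $\nu$ by (6), and $\zeta_i=\langle e_i,g\rangle$. Away from ties, the coordinates of $\xi$ in this frame are exactly $P(\nu)\zeta$. At the origin,
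$$d\zeta_i=\Lambda_i\langle e_i,\cdot\rangle+\sum_{l=1}^2\frac{T_0(e_i,v_l,\cdot)}{\Lambda_i-l},$$
$$d\nu=\tfrac12\big(T_0(e_2,e_2,\cdot)-T_0(e_1,e_1,\cdot)\big)-\mathrm iT_0(e_1,e_2,\cdot).$$

We choose $T_0$ so that, at the origin,
$$d\zeta_i(e_j)=A_{ij},\qquad d\nu=L\,d\zeta+B\,d(p,W).\tag{8}$$
This takes three independent groups of entries.

1. *The entries $T_0(e_i,e_j,v_l)$.* If $\Lambda_i\ne\Lambda_j$, the equations for $A_{ij}$ and $A_{ji}$ form a $2\times2$ system with an invertible Cauchy matrix. If $\Lambda_i=\Lambda_j$, they coincide, by the symmetry assumed of $A$. In that case we can also prescribe $T_0(e_i,e_j,g_0)$, and we take it to be the $(i,j)$ entry of $\operatorname{diag}(1,-1,0,\dots,0)$.
2. *The entries $T_0(e_i,e_j,e_r)$ with $i,j\le2$.* These give arbitrary values of $d\nu(e_r)$. For $r\le2$ this holds because $T_{122}-T_{111}$, $T_{222}-T_{112}$, $T_{112}$ and $T_{122}$ are independent linear forms. Choose $d\nu(e_r)=LAe_r$.
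3. *The entries $T_0(e_i,v_l,v_l)$.* These give arbitrary values of $d\zeta(v_l)$. Since $L$ is onto, we can satisfy the second equation of (8) on $v_l$.

Set all remaining entries to zero. Then $d\zeta$, $d\nu$, $dp$ and $dW$ vanish on the $x''$-directions, and (8) holds.

*Step 2: coordinates.* Below, $o(1)$ denotes a quantity that can be made uniformly small by shrinking $\mathcal D$ and then $\mathcal U$. Constants in $O(\cdot)$ are uniform.

At the origin, $\nabla p_0=v_1+v_2$ and $\nabla W=v_1+2v_2$. Since $A$ and $B$ are invertible, both $(\zeta,p,W,x'')$ and $(\zeta,\nu,x'')$ are local coordinates. This remains true for $p\in\mathcal U$. So
$$S=\{\zeta=0,\ \nu=0\}$$
is a $(k-3)$-manifold of ties, parametrized as $\sigma(x'')$. The derivative of $(p,W)\circ\sigma$ is $o(1)$.

The map $(\zeta,\nu)\mapsto P(\nu)\zeta$ is positively homogeneous of degree one. It is not linear, because it vanishes for $\zeta=0$ yet depends on $\nu$. Hence $\xi$ is not differentiable at any point of $S$.

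Let $A(x)$ and $D(x)$ be the matrices of $d\zeta$ and $dx''$ on the frame $e_1(x),\dots,e_q(x)$. Then $A(x)=A+o(1)$ and $D(x)=o(1)$, and both have bounded first derivatives. Define
$$\tau=x''-D(x)A(x)^{-1}\zeta,\qquad y=(p,W)-(p,W)(\sigma(\tau)).$$
When $k=3$, the variable $\tau$ is absent.

The map $(\zeta,y,\tau)$ is a $C^1$ chart whose derivative is within $o(1)$ of a fixed invertible matrix. In this chart, $S=\{\zeta=0,\ y=0\}$. The function $\nu-L\zeta-By$ vanishes on $S$, and by (8) its derivative is $o(1)$. Therefore
$$\nu=L\zeta+By+o(1)(\|\zeta\|+\|y\|).\tag{9}$$

*Step 3: one iteration.* Write $\Omega=P(\nu)\zeta$, and mark values after one step by $+$. Taylor's formula gives
$$\zeta^+=\zeta+\alpha A(x)\Omega+O(\alpha^2\|\zeta\|^2).$$
The change in $x''$ is exactly $\alpha D(x)\Omega$. So the first-order terms in the change of $\tau$ cancel, and $\tau^+-\tau=O(\alpha\|\zeta\|^2)$.

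By (3) and $\nabla^2W=H^2+T(g,\cdot,\cdot)$,
$$y^+=y+\alpha\big(V(\Omega)+o(1)\|\zeta\|^2\big),$$
where $V=(V_1,V_2)$ is given by
$$V_1(\Omega)=\|\Omega\|^2+\tfrac\alpha2\Omega^\top\Lambda\Omega,\qquad V_2(\Omega)=\Omega^\top\Lambda\Omega+\tfrac\alpha2\big(\|\Lambda\Omega\|^2+T_0(g_0,\Omega,\Omega)\big).$$
For a family with $\alpha>0$, we have $V_1=\|\omega\|^2$ and $\langle V_2\rangle/\langle V_1\rangle=\varsigma(\psi)$ on $\mathcal O_\psi$. For a family with $\alpha=0$, take $\alpha_0$ small and absorb the $\alpha$-terms of $V$ into the error. The same identities then hold.

Now rescale by setting
$$\epsilon=-y_1,\qquad c=y_2/y_1,\qquad Z=\zeta/\epsilon.$$
Suppose $\epsilon>0$ is small and $(c,Z)$ lies in a small compact neighborhood $\mathcal K$ of
$$\{(c,Z):c_1\le c\le c_2,\ Z\in\mathcal O_{\psi(c)}\}.$$
With $\omega=P(\psi(c)+LZ)Z$, equation (9) and the formulas above give
$$\begin{aligned}Z^+&=Z+\alpha\big(A\omega+o(1)\big),\\ \epsilon^+&=\epsilon-\alpha\epsilon^2\big(V_1(\omega)+o(1)\big),\\ c^+&=c-\alpha\epsilon\big(V_2(\omega)-cV_1(\omega)+o(1)\big).\end{aligned}\tag{10}$$
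On $\mathcal K$, the quantities $|\psi(c)+LZ|$, $\|\omega\|$ and $V_1(\omega)$ are bounded away from zero. In particular, for a fixed constant $C_1$,
$$\|\tau^+-\tau\|\le C_1(\epsilon-\epsilon^+).\tag{11}$$
For the flow, the same relations hold with time derivatives in place of difference quotients.

*Step 4: a trapping region.* The orbits $\mathcal O_\psi$ attract exponentially, uniformly in $\psi$. Choose $\delta$ small and then a time $t_0$ large, counting each iteration as time $\alpha$. Every model trajectory starting within $\delta$ of $\mathcal O_{\psi(c)}$ then has three properties.

- It stays a fixed distance inside $\mathcal K$.
- From time $t_0$ on, it is within $\delta/2$ of $\mathcal O_{\psi(c)}$.
- Its average of $V$ up to time $t_0$ differs from $\langle V\rangle$ by $O(\delta+t_0^{-1})$.

By (7) and continuity, the average of $V_2-cV_1$ is therefore bounded below by a positive constant for $c$ near $c_2$. It is bounded above by a negative constant for $c$ near $c_1$.

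Having fixed $\delta$ and $t_0$, make the errors in (10) small, and then choose $\epsilon_0$ small. Consider the open set
$$\mathcal T=\big\{0<\epsilon<\epsilon_0,\quad c_1<c<c_2,\quad \operatorname{dist}(Z,\mathcal O_{\psi(c)})<\delta,\quad \|\tau\|<C_1(\epsilon_0-\epsilon)\big\}.$$
Start in $\mathcal T$ and run a block of $\lceil t_0/\alpha\rceil$ steps, or time $t_0$ for the flow.

During the block, $c$ changes by $O(t_0\epsilon)$. By Grönwall's inequality, $Z$ stays uniformly close to the model trajectory with $c$ frozen. For a family with $\alpha=0$, this comparison includes the Euler discretization error $O(\alpha_0)$. Thus $(c,Z)$ remains in $\mathcal K$, and (10) stays valid throughout the block.

Near $c_2$ the net change in $c$ is negative, and near $c_1$ it is positive. Elsewhere it is too small to reach an endpoint. So $c\in(c_1,c_2)$ at the end of the block. By continuity of the family, $Z$ is again within $\delta$ of $\mathcal O_{\psi(c)}$. The variable $\epsilon$ decreases and stays positive, and (11) preserves the bound on $\tau$. Hence each block maps $\mathcal T$ into itself.

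*Step 5: conclusion.* For a sequence starting in $\mathcal T$, (10) holds forever. Thus $|\nu|\asymp\epsilon>0$, and no tie is met.

The quantity $1/\epsilon$ increases by an amount comparable to $\alpha$ at each step. So $\epsilon(x_m)\asymp(1+\alpha m)^{-1}$. By (11), $\tau(x_m)$ converges, and its distance to its limit is at most $C_1\epsilon(x_m)$. Therefore $x_m\to x_\infty\in S$, and
$$\|x_m-x_\infty\|\asymp\|\xi(x_m)\|\asymp\epsilon(x_m).$$

Finally, choose a ball $U$ whose closure lies in the region $\mathcal T$ for $p_0$. The chart depends continuously on $p$. After shrinking $\mathcal U$, the ball lies in the region for every $p\in\mathcal U$. ∎

**Proof of Lemma 5.** Let $X$ have law proportional to $\phi_h\,d\varpi$, and put $Y=X/h^2$. Then
$$\log(\varpi*\phi_h)(x)=\text{const}-\frac{\|x\|^2}{2h^2}+\log\mathbb Ee^{\langle x,Y\rangle}.$$
Every finitely supported law of $Y$ arises in this way. We need one with mean $g_0$, covariance $C=H_0+h^{-2}I$, and third central moment $T_0$.

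The third moments of centered, finitely supported laws with covariance $C$ form a convex set. Any symmetric 3-tensor is a finite sum $\sum_ja_j^{\otimes3}$. Start from a symmetric law with covariance $C$, and add mass $R^{-3}$ at each point $Ra_j$. Then renormalize, and restore the mean and covariance by an affine map close to the identity. As $R\to\infty$, the third moment tends to $\sum_ja_j^{\otimes3}$.

The convex set is thus dense in a finite-dimensional space, so it is the whole space. Translating by $g_0$ completes the proof. ∎

**Proof of Theorem 2.** Choose $\Lambda_3,\dots,\Lambda_q$ distinct in $(-h^{-2},0)$. Lemma 4(a) and Proposition 2 give $(g_0,H_0,T_0)$. Lemma 5 realizes these derivatives by $p_0=\log(\varpi*\phi_h)$. Let $U$ and an open neighborhood $\mathcal U$ be given by Proposition 2.

Rounding the weights of $\varpi$ to multiples of $1/n$ gives samples whose log-KDEs converge to $p_0$ in $C^4(\mathcal D)$. Hence the set of samples with $\log\widehat f\in\mathcal U$ is nonempty for all large $n$. It is open because $\log\widehat f$ depends continuously on the sample. ∎

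**Proof of Theorem 3.** Here $q\ge4$, so Lemma 4(b) applies. Modify a Gaussian density near the origin and renormalize it, obtaining $f_0$ whose logarithm has the derivatives required by Proposition 2. This gives (a).

Under the hypotheses of (b), $\widehat f\to f$ in probability in $C^4(\mathcal D)$, by the standard uniform bounds for kernel derivative estimators [11, Lemma 5]. Since $f$ is positive on $\mathcal D$, we have $\log\widehat f\in\mathcal U$ with probability tending to one. Also $h^2\le\alpha_0$ for large $n$. Part (b) now follows from (a). ∎
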